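# A Short Proof of the Milgrom–Shannon Monotonicity Theorem

Claude

*Autonomous unpublished manuscript*

Milgrom and Shannon (1994) showed that the maximizers of a real function on a lattice rise in the strong set order, with the constraint set and a partially ordered parameter, exactly when the function is quasisupermodular and has the single crossing property. This note proves their theorem, with no added assumptions, by one argument that covers necessity and sufficiency, and meets and joins, at the same time.

KEYWORDS: Monotone comparative statics, strong set order, quasisupermodularity, single crossing.

## 1. INTRODUCTION

THE STANDARD PROOF of the Monotonicity Theorem (Milgrom and Shannon (1994, Theorem 4)) proceeds by division. For sufficiency, one shows that the join of two maximizers is optimal, and then that their meet is. For necessity, one family of test problems delivers quasisupermodularity and another delivers single crossing, and each condition has a weak part and a strict part. The proof is short, but it establishes six implications.

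None of these divisions is needed. The theorem concerns what happens when the choices $x$ and $y$ in two problems are replaced by $x\wedge y$ and $x\vee y$. Two numbers record the effect: the loss in the first problem and the gain in the second. Their signs determine whether $x$ and $y$ can be optimal on some ordered pair of constraint sets. They also determine whether the replacements are then optimal, whatever those sets may be. The sets can therefore be eliminated from the statement of monotonicity. What remains is one inequality between signs, and the two conditions of the theorem can be read off from it.

Section 2 gives the definitions and the proof, which uses no earlier result. Section 3 compares it with earlier proofs and credits its ingredients. Section 4 concludes.

## 2. THE MONOTONICITY THEOREM

Let $X$ be a lattice, $T$ a partially ordered set, and $f:X\times T\to\mathbb R$. For $S\subset X$, write
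$$M(t,S)=\arg\max_{x\in S}f(x,t),$$
which may be empty. In the *strong set order* of Veinott (1989), $S\le_s S'$ means that $x\wedge y\in S$ and $x\vee y\in S'$ whenever $x\in S$ and $y\in S'$. Call $M$ *monotone nondecreasing* if $M(t,S)\le_s M(t',S')$ whenever $t\le t'$ and $S\le_s S'$.

The function $f$ is *quasisupermodular in $x$* if, for all $x$, $y$, and $t$,
$$f(x,t)\ge f(x\wedge y,t)\quad\Longrightarrow\quad f(x\vee y,t)\ge f(y,t),$$
and the same implication holds with both inequalities strict. It has the *single crossing property* if, for all $y\le x$ and $t\le t'$,
$$f(x,t)\ge f(y,t)\quad\Longrightarrow\quad f(x,t')\ge f(y,t'),$$
and again the same holds with both inequalities strict. The cases $y=x$ and $t=t'$, which the original definition omits, hold trivially.

Each definition compares two signs. Indeed, for real $a$ and $b$, with $\operatorname{sgn}$ taking the values $-1,0,1$,
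$$
\left[\begin{array}{c}a\ge0\Rightarrow b\ge0\\ a>0\Rightarrow b>0\end{array}\right]
\iff \operatorname{sgn}a\le\operatorname{sgn}b
\iff \big[\,a\ge0\ge b\ \Rightarrow\ a=b=0\,\big],
\tag{1}
$$
because each statement excludes exactly the sign patterns $(+,0)$, $(+,-)$, and $(0,-)$.

**THEOREM 1** (Milgrom and Shannon): *Let $X$ be a lattice, $T$ a partially ordered set, and $f:X\times T\to\mathbb R$. Then $M$ is monotone nondecreasing if and only if $f$ is quasisupermodular in $x$ and has the single crossing property.*

PROOF: For $x,y\in X$ and $t\le t'$, put
$$a=f(x,t)-f(x\wedge y,t),\qquad b=f(x\vee y,t')-f(y,t').$$

If $x\in M(t,S)$ and $y\in M(t',S')$ with $S\le_s S'$, then $x\wedge y\in S$ and $x\vee y\in S'$. So $a\ge0\ge b$, and the meet and join are both optimal in their respective problems exactly when $a=b=0$. Every instance of $a\ge0\ge b$ arises in this way: take $S=\{x\wedge y,\,x\}$ and $S'=\{y,\,x\vee y\}$. (Here $S\le_s S'$ because each pair in $S\times S'$ other than $(x,y)$ is already in increasing order.) Hence, by (1), $M$ is monotone nondecreasing if and only if
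$$\operatorname{sgn}a\le\operatorname{sgn}b\qquad\text{for all }x,y\in X\text{ and }t\le t'.\tag{2}$$

The case $t=t'$ of (2) is quasisupermodularity, and the case $y\le x$ is single crossing. Conversely, these two conditions give, in turn,
$$\operatorname{sgn}a\ \le\ \operatorname{sgn}\big[f(x\vee y,t)-f(y,t)\big]\ \le\ \operatorname{sgn}b. \qquad\textit{Q.E.D.}$$

The proof has an economic reading. Two decision makers, of types $t\le t'$, hold $x$ and $y$. Give the lower type the meet and the higher type the join. Ordered constraint sets are those for which this exchange preserves feasibility, and ordered solution sets are those for which it preserves optimality. Condition (2) says that the exchange is never a Pareto loss: if it hurts one type, it helps the other.

The two corollaries that Milgrom and Shannon draw follow as in their paper.

**COROLLARY 1:** *A function $g:X\to\mathbb R$ is quasisupermodular if and only if $\arg\max_S g\le_s\arg\max_{S'}g$ whenever $S\le_s S'$.*

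PROOF: Let $T$ have one element, so that single crossing holds trivially. *Q.E.D.*

**COROLLARY 2:** *If $g:X\to\mathbb R$ is quasisupermodular and $S$ is a sublattice, then $\arg\max_S g$ is a sublattice, possibly empty.*

PROOF: A set $A$ is a sublattice exactly when $A\le_s A$. Apply Corollary 1 with $S'=S$. *Q.E.D.*

## 3. COMPARISON WITH EARLIER PROOFS

### *Steps Removed*

The benchmark is the original proof, which is the simplest complete one I know. The recent treatment of Che, Kim, and Kojima (2026) extends the theorem to pseudo lattices and keeps the division between joins and meets. Their Proposition 1 treats the join and leaves the meet to an analogous argument. They obtain the full characterization, their Theorem 3, by combining an upper and a lower version. The proof above makes three savings.

First, *no half of the argument is repeated or left to symmetry.* In the original proof, quasisupermodularity and single crossing are chained once for the join and again, in contrapositive form, for the meet. Here they are chained once. Order duality, which interchanges the weak and strict parts of each condition, could reduce the six original implications to three, but one would then have to verify the duality. (Fujishige and Mizutani (2026, Remark 1) record it for ordinal submodularity.) The proof above does not need it.

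Second, *one family of test problems suffices.* Allowing the parameter and the constraint set to move together makes the separate test for single crossing unnecessary.

Third, *necessity needs no reasoning about maximizers beyond that used for sufficiency.* The original test starts from $f(x,t)\ge f(x\wedge y,t)$, which does not identify a maximizer on $S'=\{y,x\vee y\}$. To finish the weak part, one must pick a maximizer $z$ on $S'$ and observe that $x\vee z=x\vee y$. To finish the strict part, one must also exclude $y$ as a maximizer by considering its meet with $x$. The printed proof leaves both steps to the reader. Neither arises here, because the test sets are used only when $x$ and $y$ are both already optimal. This is what allows one argument to run in both directions.

The price of these savings is the three-pattern check in (1) and the two substitutions in (2). Neither involves a constraint set or a maximizer.

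### *Sources of the Ingredients*

The sets $\{x\wedge y,x\}$ and $\{y,x\vee y\}$ are those Milgrom and Shannon use to test quasisupermodularity. The middle term in the last display of the proof is also theirs.

Trapping two payoff differences between the optimality inequalities is the method of Topkis (1978), whose cardinal hypotheses give $a\le b$ in place of (2). Léger and Sylvestre (2025, Definition 2.9 and Proposition 2.15) take that cardinal inequality, stated for minimization, as a relation between two objectives. From it they obtain the optimality of the meet and the join together. That is the closest precedent I know for the sufficiency direction above.

Describing ordinal conditions by signs is not new either. Murota and Shioura (2003) describe ordinal forms of submodularity through permitted sign patterns, and Kartik, Lee, and Rappoport (2024) define single crossing through monotonicity of a sign. LiCalzi and Veinott (1992) and Kukushkin (2013) give closely related characterizations of monotone solution sets.[^1]

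[^1]: The descriptions of these four works are from memory. No step of the proof depends on them.

## 4. CONCLUDING REMARKS

The theorem is Milgrom and Shannon's, and condition (2) is a restatement of their hypotheses. The contribution of this note is the elimination of the constraint sets in one reversible step. Since the original proof was already brief, the saving is modest in length and lies mainly in the number of separate arguments. I know of no earlier proof arranged this way, although an argument this elementary may have appeared in teaching material that I have not seen.
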